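# Mean-Variance Bayesian Optimization with Accurate Evaluations: What Adaptivity, Randomization and Control of the Environment Are Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of mean-variance analysis in Bayesian optimization, up to logarithmic factors, for every Matérn kernel and all dimensions. Evaluations may be exact or have errors slightly below the target accuracy. Three exponents appear, and they are always strictly ordered. Passive designs have the largest. Deterministic acquisition rules for a simulator have the same exponent, so in the worst case they are no better than a grid. Randomized active learning is polynomially faster even when the environment cannot be controlled, and control of the environment gives a second polynomial gain. The exponents are the same in the multi-task, multi-objective and constrained scenarios. In particular, the whole Pareto front costs only logarithmically more than one design, and polynomially less than estimating the standard deviation of every design.

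## 1 Introduction

A design with good average performance may be unusable if that performance swings with the conditions of use. Iwazaki, Inatsu and Takeuchi [1] posed this trade-off as an active learning problem, called *mean-variance analysis in Bayesian optimization* (MVA-BO). An expensive function $f(x,w)$ depends on a design $x$ and a random environment $w$. One wants a large mean and a small standard deviation over $w$.

They considered two ways of collecting data. In the *uncontrollable setting*, nature draws $w$. In the *simulator setting*, the learner chooses it. They proved that their algorithms converge, and found in experiments with nearly exact evaluations that they beat random and uncertainty sampling.

Three questions remain for anyone planning such an experiment. Does active learning provably beat a fixed design? What is gained by being able to set $w$? How much more does the Pareto front cost than a single design? For ordinary Bayesian optimization (BO) with a Matérn kernel and exact evaluations, the answer to the first question is negative: a fixed space-filling design is minimax optimal [2].

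We answer all three questions for MVA-BO with accurate evaluations. Let $x$ and $w$ have dimensions $d_1,d_2\ge1$, and let the Matérn smoothness be $\nu>0$. Put

$$d=d_1+d_2,\qquad s=\nu+\frac d2,\qquad a=\nu+\frac{d_2}2,$$

and define

$$\kappa_{\rm pas}=\frac da,\qquad
\kappa_{\rm unc}=\max\left\{\frac{d_1}a+\frac{d_2}s,\ \frac{d}{\nu+d_2\frac{\nu+d_1}{2\nu+d_1}}\right\},\qquad
\kappa_{\rm sim}=\max\left\{\frac{d_1}a,\ \frac d{\nu+d_2},\ \frac ds\right\}.$$

Since $a<s$ and $\frac12<\frac{\nu+d_1}{2\nu+d_1}<1$, we always have

$$\kappa_{\rm sim}<\kappa_{\rm unc}<\kappa_{\rm pas}<d/\nu .$$

Up to logarithms, accuracy $\epsilon$ takes $\epsilon^{-\kappa_{\rm sim}}$ evaluations in the simulator setting and $\epsilon^{-\kappa_{\rm unc}}$ in the uncontrollable setting. Passive algorithms and deterministic simulator algorithms need $\epsilon^{-\kappa_{\rm pas}}$. Thus every deterministic rule for choosing $(x,w)$, including the one proposed in [1], is polynomially worse than a good algorithm that leaves $w$ to nature.

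The main obstacle is that a narrow spike in $f(x,\cdot)$ can carry much variance and still be very hard to hit. For this reason, no algorithm can estimate the standard deviation at every design faster than a grid does. Our method rests on two observations.

First, a missed spike can raise the standard deviation far more than it can lower it. Lower bounds on risk are therefore cheap, and upper bounds are needed only for the designs we return.

Second, a missed spike of norm $r$ changes a standard deviation $S\gg r$ by only about $r^2/S$. Among the $1/\epsilon$ risk levels of the Pareto front, the $\ell$th therefore needs only a $1/\ell$ share of the samples. These shares sum to a logarithm.

**Related Work.** The analysis of [1] has been extended to general risk measures [3, 4]. These works give upper bounds under Gaussian noise by propagating a pointwise confidence band for $f$. With exact evaluations, such a band has width of order $T^{-\nu/d}$ after $T$ steps, up to logarithms [2, 5], which corresponds to the exponent $d/\nu$. Risk arising from the observation noise is a different model [6, 7]. The power of randomization for plain global optimization is studied in [8]. We know of no published minimax rates for the problem treated here.

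The closest results come from information-based complexity. Multilevel Monte Carlo for parameter-dependent integrals goes back to Heinrich and Sindambiwe [9]. For integer $s$ and a uniform environment, Heinrich [10] shows that the mean alone can be estimated uniformly with exponent $\max\{d_1/a,\,d/(\nu+d_2)\}$, and that adaptivity does not help there.

In [11], Heinrich approximates a matrix by sampling each row and then reading the large rows in full. This gives an adaptive speedup when row errors are measured in $L_1$. Our test-and-refit loop follows that idea, and his bound is a single-scale analogue of $\kappa_{\rm sim}$. However, the same paper shows that there is no such speedup in $L_2$, which is the norm that governs the standard deviation. Our contributions are the one-sided test that avoids this barrier, the exact cost of an uncontrollable environment, and the treatment of the Pareto front.

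We also use the classical analysis of online projection methods [12], online-to-batch averaging [13], and Christoffel-function sampling [14]. The lower bounds use bump functions [15] and the query lower bound for AND-OR trees [16].

## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathcal X=[0,1]^{d_1}$ and $\Omega=[0,1]^{d_2}$. The environment has a known density $p$ on $\Omega$, bounded above and below by positive constants. We write $\mathbb E$ for expectation over $w\sim p$, $\|\cdot\|$ for the norm of $L_2(p)$, and $u_x=u(x,\cdot)$.

At step $t$ the learner picks $x_t$. In the uncontrollable setting, $w_t\sim p$ is then drawn independently and revealed. In the simulator setting, the learner also picks $w_t$. The observation is

$$y_t=f(x_t,w_t)+\xi_t,\qquad |\xi_t|\le\sigma .$$

The bound $\sigma\ge0$ is known. The error $\xi_t$ may depend arbitrarily on the past and on the current query. Our lower bounds use $\xi_t=0$.

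**Models.** Let $k$ be the Matérn-$\nu$ kernel on $\mathbb R^d$ with unit variance and a fixed lengthscale. Its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^s(\mathbb R^d)$ with an equivalent norm [17]. We assume $\|f\|_{\mathcal H}\le1$, so $|f|\le1$. Other norm bounds follow by scaling. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $k,d_1,d_2$ and the bounds on $p$.

The dyadic cubes of side $2^{-j}$ that partition a unit cube are called *level-$j$ cubes*. Let $\mathcal P$ be the polynomials of degree at most $\lceil s\rceil$ in each variable, and let $\omega_Q(u)=\min_{P\in\mathcal P}\sup_Q|u-P|$. We use the following standard fact.

**Lemma 2.1.** *For $m\in\{d_1,d\}$ and $u\in H^s(\mathbb R^m)$, the level-$j$ cubes of $[0,1]^m$ satisfy*
$$\sum_Q\omega_Q(u)^2\lesssim2^{-j(2s-m)}\|u\|_{H^s}^2 .$$

Indeed, Sobolev embedding, the Bramble–Hilbert lemma (see [18] for fractional orders) and scaling give $\omega_Q(u)\lesssim2^{-j(s-m/2)}|u|_{H^s(Q)}$. The squared seminorms of disjoint cubes sum to at most the squared seminorm on $\mathbb R^m$.

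### 2.2 Objective Functions and Optimization Goal

Let $F_1(x)=\mathbb Ef_x$, $S(x)=\|f_x-F_1(x)\|$ and $F_2=-S$. Both objectives are 1-Lipschitz functions of $f_x\in L_2(p)$. An answer is *$\epsilon$-accurate* in the following senses.

**Multi-task scenario.** For a fixed $\alpha\in[0,1)$, let $G=\alpha F_1+(1-\alpha)F_2$. The answer is a design $\hat x$ with $G(\hat x)\ge\max G-\epsilon$.

**Constrained scenario.** Given $h<0$, the answer is a design $\hat x$ with $F_2(\hat x)\ge h-\epsilon$ and $F_1(\hat x)\ge\max\{F_1(x):F_2(x)\ge h\}-\epsilon$. Any answer is accepted if no design is feasible.

**Multi-objective scenario.** The answer is a finite set $\hat\Pi\subset\mathcal X$, with reported objective values, such that:

1. the reported values are within $\epsilon$ of $F_1$ and $F_2$ on $\hat\Pi$;
2. every $x\in\mathcal X$ has some $\hat x\in\hat\Pi$ with $F_i(\hat x)\ge F_i(x)-\epsilon$ for $i=1,2$;
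3. no $x\in\mathcal X$ exceeds a member of $\hat\Pi$ by more than $\epsilon$ in both objectives.

Conditions 2 and 3 give an accurate Pareto set in the sense of [1]. We add condition 1 so that a user can choose from the set. Our lower bound for this scenario uses that condition.

An $(\epsilon/3)$-accurate multi-objective answer solves the other two scenarios to accuracy $\epsilon$, for all $\alpha$ and $h$ at once. For the first, maximize the reported value of $G$. For the second, maximize the reported $F_1$ among members whose reported $F_2$ is at least $h-2\epsilon/3$.

The *sample complexity* is the smallest evaluation budget with which some algorithm is $\epsilon$-accurate with probability at least $3/4$, for all admissible $f$, errors and thresholds. We also consider two restricted classes.

- A *passive* algorithm chooses its queries, possibly at random, without looking at the values $y_t$. Random sampling and uncertainty sampling are passive.
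- An *error-free* algorithm is accurate with probability one. It may stop at a random time, and we count its expected number of evaluations.

A deterministic simulator algorithm that solves the problem is error-free. For $\sigma=0$, so is any algorithm, in either setting, that stops once the noise-free Gaussian process (GP) confidence band certifies its answer, because that band holds surely.

## 3 Proposed Method

Let $\kappa$ be $\kappa_{\rm sim}$ or $\kappa_{\rm unc}$, according to the setting. Let $\delta\in(0,1)$ be the allowed failure probability. We fix a small constant $c_0$, then a large constant $C_0$, and take $\epsilon$ sufficiently small. Set

$$L=\ln\frac1\epsilon,\qquad L_\delta=\ln\frac1{\epsilon\delta},\qquad \theta=\frac\epsilon{24},\qquad \tau=\frac{c_0\epsilon}L,\qquad b_j=\frac{2^{-2ja}}\tau .$$

We assume $\sigma\le\epsilon/L^2$, so that $L\sigma^2=o(\tau^2)$.

Let $J$ and $J'$ be the least integers with $2^{Jd}\ge\tau^{-\kappa}$ and $2^{-J'a}\le\tau$. Since $d/s\le\kappa<d/a$,

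$$J<J'\lesssim L,\qquad 2^{-Js}\le\tau<2^{-Ja},\qquad b_{J'}\le\tau<b_j\quad(j<J').\tag{1}$$

The Matérn kernel is Hölder continuous. We can therefore fix a grid $X\subset\mathcal X$ with $\ln|X|\lesssim L$ such that each $x\in\mathcal X$ has a neighbour $x'\in X$ with $\|f_x-f_{x'}\|\le\theta$ for all admissible $f$.

Each dyadic cube $Q\subset\mathcal X$ carries a rescaled copy of a fixed tensor grid of interior interpolation nodes for $\mathcal P$. The number of nodes per cube is constant. Let $Z_j(x)$ be the nodes of the level-$j$ cube containing $x$.

### 3.1 Confidence Bounds of Objective Functions

We alternate between fitting a surrogate and testing it on fresh data.

**Fit.** The input is a distribution $\pi$ on designs. Let $n=\lceil C_0L_\delta^22^{Jd}\rceil$. Take a first batch of $n$ evaluations with $x$ uniform on $\mathcal X$, and a second batch of $n$ with $x\sim\pi$. In both batches, $w\sim p$.

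Let $V_t$ be the set of $u$ with $\|u\|_{\mathcal H}\le1$ that agree to within $\sigma$ with the first batch and with the first $t$ observations of the second. Let $\mu_0$ be the element of $V_0$ of least norm. Let $\mu_t$ be the projection in $\mathcal H$ of $\mu_{t-1}$ onto $V_t$. Return

$$\hat f=\frac1n\sum_{t=0}^{n-1}\mu_t .$$

For $\sigma=0$, the $\mu_t$ are the usual GP posterior means.

**Test.** The input is $\hat f$ and a set $U\subset X$. For $x\in U$, define

$$g_x=\hat f_x-\mathbb E\hat f_x,\qquad \rho_x=\max\{\|g_x\|,\tau\},\qquad v_x=|g_x|/\rho_x .$$

We attach two pairs $(v,b)$ to $x$: the pair $(1,\infty)$ for the mean, and $(v_x,\rho_x)$ for the standard deviation. In both cases $\|v\|\le1$. A residual $u$ is measured by the clipped quantity

$$\phi_{v,b}(u)=v\min\{|u|,\,bv\},$$

which is a function of $w$. For $J\le j<J'$ and each level-$j$ cube $Q$ that meets $U$, set

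$$\Lambda_Q(w)=\frac1\tau\max\Big\{b_j,\ \max_{x\in U\cap Q}(\rho_x\wedge b_j)\,v_x(w)^2\Big\}.$$

The two settings use this function differently:

$$\text{simulator: }\ N_Q=\mathbb E\Lambda_Q,\ \ q_Q=\Lambda_Q/N_Q;\qquad
\text{uncontrollable: }\ N_Q=\sup_w\Lambda_Q,\ \ q_Q=1 .$$

At every node $z$ of $Q$, take $n_Q=\lceil C_0L_\delta N_Q\rceil$ evaluations with $w_i$ drawn from the density $q_Qp$. For each $x\in U\cap Q$ and each of its two pairs, compute

$$\hat\Phi=\frac1{n_Q}\sum_{i=1}^{n_Q}\frac{v(w_i)\min\{|y_i-\hat f(z,w_i)|,\ (b\wedge b_j)v(w_i)\}}{q_Q(w_i)} .$$

The design $x$ *passes* if $\hat\Phi\le6\tau$ for both pairs, all levels $J\le j<J'$, and all $z\in Z_j(x)$.

**Algorithm 1: Bounds($\lambda$).** The input is a nonnegative measure $\lambda$ on $X$ of mass at most $3L$. Start with $U=X$. Repeat the following until $U$ is empty, giving up after $\lfloor\log_2|X|\rfloor+1$ rounds.

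1. With $\delta_z$ the point mass at $z$, run Fit with $\pi$ proportional to
$$\lambda'=\lambda+\frac2{|U|}\sum_{x\in U}\ \sum_{j=J}^{J'-1}\ \sum_{z\in Z_j(x)}\delta_z .$$
2. Run Test on $\hat f$ and $U$.
3. For each $x$ that passes, set $\hat F_1(x)=\mathbb E\hat f_x$ and $\hat S(x)=\|g_x\|$, and remove $x$ from $U$.

**Proposition 3.1.** *Algorithm 1 uses $O(\tau^{-\kappa}L_\delta^4)$ evaluations. With probability at least $1-(\epsilon\delta)^2$, it assigns values to all of $X$, and*

$$|\hat F_1(x)-F_1(x)|\le\theta,\qquad S(x)\ge\hat S(x)-\theta\qquad\text{for all }x\in X,\tag{2}$$

$$\sum_{x\in X}\lambda(x)e(x)\le\frac{\theta^2}2,\qquad\text{where } e(x)=\big[S(x)^2-(\hat S(x)+\theta)^2\big]_+ .\tag{3}$$

So the lower bound on risk holds everywhere. The upper bound holds on average, under a weighting of our choice.

### 3.2 Algorithms

For each risk level $\ell=1,\dots,\lceil1/\theta\rceil$, we keep a candidate set $M_\ell$ and a current best design $\hat x_\ell$. Initially $M_\ell=X$ and $\hat x_\ell$ is undefined.

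**Algorithm 2.** Call Bounds($0$) once and store its mean estimates as $m(x)$. Then repeat the following $\lceil C_0L_\delta\rceil$ times.

1. Draw $\tilde x_\ell$ uniformly from each nonempty $M_\ell$.
2. Obtain new values $\hat S$ from Bounds($\lambda$), where
$$\lambda=\sum_{\ell:\,M_\ell\ne\emptyset}\frac1\ell\big(\mathrm{Unif}(M_\ell)+\delta_{\tilde x_\ell}\big).$$
3. Delete from each $M_\ell$ all $x$ with $\hat S(x)>(\ell+1)\theta$.
4. Whenever $\hat S(\tilde x_\ell)\le(\ell+4)\theta$, set $\hat x_\ell=\tilde x_\ell$ and delete from $M_\ell$ all $x$ with $m(x)\le m(\tilde x_\ell)$.

Call $\ell$ a *record* if $\hat x_\ell$ is defined and $m(\hat x_\ell)>m(\hat x_{\ell'})$ for every defined $\hat x_{\ell'}$ with $\ell'<\ell$. Return the designs $\hat x_\ell$ of the records, with reported values $(m(\hat x_\ell),-\ell\theta)$.

The measure in step 2 has mass at most $2(1+\ln\lceil1/\theta\rceil)\le3L$, as required.

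### 3.3 Extensions and Practical Considerations

**Batches.** The queries within one Fit or one Test can be made in parallel. Algorithm 2 therefore needs only $O(L_\delta^2)$ rounds of interaction. Integrals of the surrogate require no evaluations of $f$.

**Gaussian noise.** Suppose that the errors are $\mathcal N(0,\sigma_0^2)$ and the budget is $T$. With probability at least $1-\delta$, all errors are at most $\sigma_0\sqrt{2\ln(2T/\delta)}$ in absolute value. If this is at most $\epsilon/L^2$, the guarantee for Algorithm 2 holds with failure probability $2\delta$.

**Other risk measures.** The mean, the mean absolute deviation and the conditional value-at-risk at a fixed level are Lipschitz in $L_1(p)$. Every such measure can be estimated at all designs with $\tilde O(\epsilon^{-\kappa_{\rm sim}})$ evaluations, without control of $w$ (Appendix B). In the uncontrollable setting, these measures are therefore strictly easier to optimize than the mean-variance objective.

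## 4 Theoretical Results

The proofs are in Appendix A. The notation $\tilde O,\tilde\Theta$ hides powers of $\ln(1/\epsilon)$.

**Theorem 4.1 (upper bounds).** *Let $\epsilon$ be sufficiently small and $0\le\sigma\le\epsilon/\ln^2(1/\epsilon)$.*

1. *Algorithm 2 uses $O\big(\epsilon^{-\kappa}\ln^{5+\kappa}\frac1{\epsilon\delta}\big)$ evaluations, with $\kappa=\kappa_{\rm sim}$ in the simulator setting and $\kappa=\kappa_{\rm unc}$ in the uncontrollable setting. With probability at least $1-\delta$, its output is $(\epsilon/3)$-accurate for the multi-objective scenario.*
2. *In either setting, a passive error-free algorithm achieves the same accuracy with $\tilde O(\epsilon^{-\kappa_{\rm pas}})$ expected evaluations. In the simulator setting it can be deterministic.*

**Theorem 4.2 (lower bounds).** *In each of the three scenarios, even with exact evaluations:*

1. *every algorithm in the simulator setting needs $\Omega(\epsilon^{-\kappa_{\rm sim}})$ evaluations;*
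2. *every algorithm in the uncontrollable setting needs $\Omega(\epsilon^{-\kappa_{\rm unc}})$;*
3. *every passive algorithm and every error-free algorithm needs $\Omega(\epsilon^{-\kappa_{\rm pas}})$, in either setting.*

*Moreover, any algorithm that estimates $F_2$ to within $\epsilon$ on all of $\mathcal X$ with probability $3/4$ needs $\Omega(\epsilon^{-\kappa_{\rm pas}})$ evaluations. The constants may depend on $\alpha$.*

**Corollary 4.3.** *For all $\nu>0$, $d_1,d_2\ge1$ and $0\le\sigma\le\epsilon/\ln^2(1/\epsilon)$, each of the three scenarios has the following sample complexity.*

| Algorithms | Uncontrollable | Simulator |
|---|---|---|
| Passive | $\tilde\Theta(\epsilon^{-\kappa_{\rm pas}})$ | $\tilde\Theta(\epsilon^{-\kappa_{\rm pas}})$ |
| Error-free | $\tilde\Theta(\epsilon^{-\kappa_{\rm pas}})$ | $\tilde\Theta(\epsilon^{-\kappa_{\rm pas}})$ |
| Unrestricted | $\tilde\Theta(\epsilon^{-\kappa_{\rm unc}})$ | $\tilde\Theta(\epsilon^{-\kappa_{\rm sim}})$ |

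The following examples compare these exponents with $d/\nu$, the exponent for learning $f$ pointwise.

| $(\nu,d_1,d_2)$ | $d/\nu$ | $\kappa_{\rm pas}$ | $\kappa_{\rm unc}$ | $\kappa_{\rm sim}$ |
|---|---|---|---|---|
| $(1/2,1,1)$ | $4$ | $2$ | $5/3$ | $4/3$ |
| $(3/2,6,3)$ | $6$ | $3$ | $5/2$ | $2$ |
| $(5/2,2,2)$ | $8/5$ | $8/7$ | $56/53$ | $8/9$ |

The gap between the two settings has a simple source. The variance of most designs may come from a rare set of environments. A better design can then be recognized only by trying it in those environments. A simulator can go there directly, while an uncontrolled experiment must wait for them to occur.

## 5 Conclusion

We have determined the polynomial order of the sample complexity of MVA-BO with accurate evaluations, in all three scenarios and both settings of [1]. The best rate needs adaptivity, randomization and control of the environment together. Removing any one of them costs a polynomial factor.

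We have not optimized the logarithmic factors or the running time, and we report no experiments. Noise that is large compared with $\epsilon$ and an unknown $p$ are outside the scope of these results.

## A Proofs

### A.1 Proof of Theorem 4.1

We begin with two approximation lemmas. On a level-$j$ cube, every $P\in\mathcal P$ satisfies $\sup|\nabla P|\lesssim2^j\sup|P|$. Hence there is a constant $j_*$ with the following property. If a finite subset of the cube meets every subcube of level $j+j_*$, then $\sup|P|$ is at most twice the maximum of $|P|$ on that subset. Call a finite subset of $\mathcal X\times\Omega$ *$j$-dense* if it meets every cube of level $j+j_*$.

**Lemma A.1.** *If $u\in\mathcal H$ and $|u|\le2\sigma$ on a $j$-dense set, then*
$$\sup_{\mathcal X\times\Omega}|u|\lesssim2^{-j\nu}\|u\|_{\mathcal H}+\sigma,\qquad \sup_{x\in\mathcal X}\|u_x\|\lesssim2^{-ja}\|u\|_{\mathcal H}+\sigma .$$

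*Proof.* On a level-$j$ cube $R\subset\mathcal X\times\Omega$, the best approximating polynomial is at most $\omega_R(u)+2\sigma$ in absolute value at the given points. Hence $\sup_R|u|\le3\omega_R(u)+4\sigma$.

Lemma 2.1 gives $\sum_R\omega_R(u)^2\lesssim2^{-2j\nu}\|u\|_{\mathcal H}^2$, which proves the first claim. The second follows from $\|u_x\|^2\lesssim2^{-jd_2}\sum_R\omega_R(u)^2+\sigma^2$. ∎

Let $I_j$ denote piecewise polynomial interpolation in $x$ at the level-$j$ nodes. Thus $(I_ju)_x$ is a linear combination of the $u_z$, $z\in Z_j(x)$, with bounded coefficients.

**Lemma A.2.** *For $u\in\mathcal H$ and a level-$j$ cube $Q\subset\mathcal X$, let $E_Q(w)=\sup_{x\in Q}|u-I_ju|(x,w)$. Then*
$$\sum_Q\|E_Q\|^2\lesssim2^{-2ja}\|u\|_{\mathcal H}^2 .$$

*Proof.* Interpolation reproduces $\mathcal P$ and is bounded in the supremum norm, so $E_Q(w)\lesssim\omega_Q(u(\cdot,w))$. Apply Lemma 2.1 with $m=d_1$ for almost every $w$, noting that $2s-d_1=2a$. Then integrate over $w$. By Plancherel's theorem, $\int\|u(\cdot,w)\|^2_{H^s(\mathbb R^{d_1})}\,dw\lesssim\|u\|_{H^s(\mathbb R^d)}^2$. ∎

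We next analyze one round of Algorithm 1, conditionally on the past. Write $r=f-\hat f$. We always have $\|\hat f\|_{\mathcal H}\le1$ and $\|r\|_{\mathcal H}\le2$.

**Lemma A.3.** *With probability at least $1-2(\epsilon\delta)^3$,*
$$\sup_x\|r_x\|\lesssim2^{-Ja},\qquad \sum_x\lambda'(x)\|r_x\|^2\le\tau^2.\tag{4}$$

*Proof.* The first batch fails to be $J$-dense with probability at most
$$2^{(J+j_*)d}\exp\big(-n2^{-(J+j_*)d}\inf p\big)\le(\epsilon\delta)^3 .$$
Condition on a dense first batch. Both $f$ and $\hat f$ lie in the convex set $V_0$. Lemma A.1 and $\sigma\le\tau<2^{-Ja}$ give the first claim.

Each $V_t$ is closed and convex and contains $f$, so
$$\|\mu_t-\mu_{t-1}\|_{\mathcal H}^2\le\|f-\mu_{t-1}\|_{\mathcal H}^2-\|f-\mu_t\|_{\mathcal H}^2 .$$
These terms sum to at most 4.

Let $(x_t,w_t)$ be the $t$th point of the second batch. At that point $|f-\mu_t|\le2\sigma$. Applying Lemma A.1 to $\mu_t-\mu_{t-1}$ gives, for a constant $C_1$,
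$$|f-\mu_{t-1}|(x_t,w_t)\le C_1\sigma+C_12^{-J\nu}\|\mu_t-\mu_{t-1}\|_{\mathcal H}.$$
Therefore the variables
$$B_t=\frac{\big[\,|f-\mu_{t-1}|(x_t,w_t)-C_1\sigma\big]_+^2}{4C_1^22^{-2J\nu}}$$
are nonnegative and sum to at most 1.

Let $\bar B_t$ be the conditional mean of $B_t$ given the past. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_t(\bar B_t/2-B_t)$ is a supermartingale. By Markov's inequality, $\sum_t\bar B_t\le2+6L_\delta$ with probability at least $1-(\epsilon\delta)^3$. Convexity then gives
$$\sum_x\pi(x)\|r_x\|^2\le\frac1n\sum_{t=1}^n\sum_x\pi(x)\|(f-\mu_{t-1})_x\|^2
\lesssim\sigma^2+\frac{2^{-2J\nu}L_\delta}n\le\sigma^2+\frac{2^{-2Js}}{C_0L_\delta}.$$
The mass of $\lambda'$ is $\lesssim L$. The second claim follows from (1), $L\sigma^2=o(\tau^2)$, and the choice of $C_0$. ∎

**Lemma A.4.** *With probability at least $1-(\epsilon\delta)^3$, every statistic computed by Test satisfies*
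$$\tfrac12\Phi-4\tau\le\hat\Phi\le2\Phi+4\tau,\qquad\text{where }\Phi=\mathbb E\,\phi_{v,b\wedge b_j}(r_z).\tag{5}$$

*Proof.* Write $\phi=\phi_{v,b\wedge b_j}$. For any function $u$,
$$0\le\phi(u)\le\tau\Lambda_Q\le\tau N_Qq_Q .$$
For fixed $u$, the variables $\phi(u)(w_i)/q_Q(w_i)$ are thus independent, lie in $[0,\tau N_Q]$, and have mean $\mathbb E\phi(u)$. Use $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$ in Chernoff's bound. Their average lies in
$$\big[\tfrac12\mathbb E\phi(u)-\tau,\ 2\,\mathbb E\phi(u)+\tau\big]$$
except with probability $2e^{-n_Q/N_Q}\le2(\epsilon\delta)^{C_0}$.

Apply this to $u=r_z$ and to the constant $u=\sigma$. We have $|\phi(r_z+\xi)-\phi(r_z)|\le\phi(\sigma)$ whenever $|\xi|\le\sigma$, and $\mathbb E\phi(\sigma)\le\sigma\le\tau$. So the evaluation errors change the average by at most $3\tau$. A union bound over the $O(|X|L)$ statistics completes the proof. ∎

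The next lemma explains why tests at the nodes control the design itself. A large residual is already visible on a coarse grid of designs. A small residual needs a fine grid, but few samples per node.

**Lemma A.5.** *Assume (4) and (5). If $x$ passes, then $\mathbb E\phi_{v,b}(r_x)\le\theta/3$ for both of its pairs.*

*Proof.* By (5), $\mathbb E\phi_{v,b\wedge b_j}(r_z)\le20\tau$ for all $J\le j<J'$ and $z\in Z_j(x)$. Put $u=|r_x|$ and $e_j=|(r-I_jr)_x|$. Lemma A.2 gives $\|e_j\|^2\lesssim2^{-2ja}=\tau b_j$.

The integrand vanishes where $v=0$. At any other $w$, one of the following cases applies.

- If $u>b_Jv$, then $\phi_{v,b}(r_x)\le vu\le u^2/b_J$.
- If $u\le b_{J'}v$, then $\phi_{v,b}(r_x)\le b_{J'}v^2\le\tau v^2$.
- If $b_{j+1}v<u\le b_jv$ for some $J\le j<J'$, and $e_j\ge u/2$, then $\phi_{v,b}(r_x)\le u^2/b_{j+1}\le4e_j^2/b_{j+1}$.
- If $b_{j+1}v<u\le b_jv$ for some $J\le j<J'$, and $e_j<u/2$, then $u\le2|(I_jr)_x|\lesssim\sum_{z\in Z_j(x)}|r_z|$. Hence
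$$\phi_{v,b}(r_x)=\phi_{v,b\wedge b_j}(r_x)\lesssim\sum_{z\in Z_j(x)}\phi_{v,b\wedge b_j}(r_z).$$

Each of these $O(L)$ upper bounds has expectation $\lesssim\tau$. For the first one, this follows from (4). Thus $\mathbb E\phi_{v,b}(r_x)\lesssim L\tau=c_0\epsilon$, and we choose $c_0$ small. ∎

**Lemma A.6.** *Assume (4) and (5). If $x$ passes, then (2) holds at $x$, and $e(x)\le3\|r_x\|^2$.*

*Proof.* Drop the subscript $x$. Lemma A.5 gives
$$\mathbb E|r|\le\theta/3,\qquad \mathbb E\big[|g|\min\{|r|,|g|\}\big]\le\rho\theta/3 .$$
The first inequality proves the claim for the mean. Since $f_x-F_1(x)=g+r-\mathbb Er$, it also gives
$$\|g+r\|-\theta/3\le S\le\|g+r\| .$$
Considering the cases $|r|\le|g|$ and $|r|>|g|$ shows that, pointwise,
$$g^2-2|g|\min\{|r|,|g|\}\ \le\ (g+r)^2\ \le\ g^2+2|g|\min\{|r|,|g|\}+3r^2 .$$

If $\|g\|\le2\theta/3$, the bound $S\ge\|g\|-\theta$ is trivial. Otherwise $\rho=\|g\|$, and the left inequality gives
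$$\|g+r\|^2\ge\rho^2-2\rho\theta/3\ge(\rho-2\theta/3)^2 .$$
Again $S\ge\|g\|-\theta$.

The right inequality gives $S^2\le(\rho+\theta/3)^2+3\|r\|^2\le(\|g\|+\theta)^2+3\|r\|^2$. ∎

It remains to bound the cost of Test. This is where the two exponents arise.

**Lemma A.7.** *In both settings, for every $J\le j<J'$, the level-$j$ cubes satisfy $\sum_QN_Q\lesssim L\tau^{-\kappa}$.*

*Proof.* For $\gamma\in[0,1)$, define $c_j(\gamma)=\tau^{-1}2^{jd_1}b_j^{1-\gamma}$. Its logarithm is affine in $j$, and its endpoint values are
$$c_{J'}(\gamma)\asymp\tau^{-d_1/a-\gamma},\qquad
c_J(\gamma)=2^{Jd}\,\tau^{-(2-\gamma)}\,2^{-J(d_2+2a(1-\gamma))}.$$
Since $2^{Jd}\asymp\tau^{-\kappa}$, we have $c_j(\gamma)\lesssim\tau^{-\kappa}$ for all $J\le j\le J'$, provided that
$$\kappa\ge\max\left\{\frac{d_1}a+\gamma,\ \frac{d(2-\gamma)}{d_2+2a(1-\gamma)}\right\}.\tag{6}$$
For $\gamma=0$, the right side is $\max\{d_1/a,\,d/(\nu+d_2)\}$, which is at most $\kappa$ in both settings. For $\gamma=\beta:=d_2/s$, it equals $\kappa_{\rm unc}$, because
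$$\frac{d_2+2a(1-\beta)}{2-\beta}=d_2+2\nu\,\frac{s-d_2}{2s-d_2}=\nu+d_2\frac{\nu+d_1}{2\nu+d_1}.$$

*Simulator setting.* Fix $Q$. For $x\in Q$, let $\tilde g_x=(I_j\hat f)_x-\mathbb E(I_j\hat f)_x$. These functions lie in one space of bounded dimension, spanned by the centred functions $\hat f_z-\mathbb E\hat f_z$ at the nodes of $Q$.

Let $\Gamma$ be the sum of squares of an orthonormal basis of this space in $L_2(p)$. Then $\mathbb E\Gamma\lesssim1$ and $|\tilde g_x|\le\sqrt\Gamma\,\|\tilde g_x\|$.

Take $E_Q$ from Lemma A.2 with $u=\hat f$, and put $\tilde E=E_Q+\mathbb EE_Q$. Then $|g_x-\tilde g_x|\le\tilde E$. For all $x\in U\cap Q$, it follows that
$$v_x\le\sqrt\Gamma\,\big(1+\|\tilde E\|/\tau\big)+\tilde E/\tau .$$
By Lemma A.2 and $2^{-js}\le\tau$,
$$\sum_Q\mathbb E\max_{x\in U\cap Q}v_x^2\lesssim2^{jd_1}+2^{-2ja}\tau^{-2}\lesssim2^{jd_1}.$$
Hence $\sum_QN_Q\lesssim c_j(0)\lesssim\tau^{-\kappa}$.

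*Uncontrollable setting.* For $0\le i\le J$, let $Q_i(x)$ be the level-$i$ cube containing $x$, and define
$$Y_i(x)=2^{i(2s-d_2)}\sum_W\omega_{Q_i(x)\times W}(\hat f)^2 ,$$
where $W$ runs over the level-$i$ cubes of $\Omega$. Lemma 2.1 gives $\int_{\mathcal X}Y_i\lesssim1$. Thus $Y=1+\sum_{i\le J}Y_i$ is constant on level-$j$ cubes and has integral $\lesssim L$.

On $W$, the function $g_x$ is uniformly within $\omega_{Q_i(x)\times W}(\hat f)$ of a polynomial in $w$. Equivalence of norms on $\mathcal P$ gives
$$\sup_W|g_x|\lesssim2^{id_2/2}\|g_x\|+\omega_{Q_i(x)\times W}(\hat f).$$
Choose the least $i\ge0$ with $2^{-is}\le\rho_x$. Since $\tau\le\rho_x\le1$, we have $i\le J$ and $2^{id_2}\lesssim\rho_x^{-\beta}$. Therefore
$$\sup_wv_x^2\lesssim2^{id_2}(1+Y_i(x))\lesssim\rho_x^{-\beta}Y(x).$$
Summing over cubes,
$$\sum_QN_Q\lesssim c_j(0)+L\,\tau^{-1}2^{jd_1}\max_{\rho\ge\tau}\,(\rho\wedge b_j)\rho^{-\beta}.$$

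If $\beta<1$, the maximum is at most $b_j^{1-\beta}$, and (6) applies. If $\beta\ge1$, it is at most $\tau^{1-\beta}$, so the last term is $\lesssim L\tau^{-d_1/a-\beta}\le L\tau^{-\kappa}$. ∎

**Proof of Proposition 3.1.** By (1), $N_Q\ge1$. Lemma A.7 then shows that one Test costs $O(\tau^{-\kappa}L^2L_\delta)$. One Fit costs $O(\tau^{-\kappa}L_\delta^2)$, and there are $O(L)$ rounds. These bounds hold surely.

With probability at least $1-(\epsilon\delta)^2$, (4) and (5) hold in every round. Assume this event.

By (4) and the definition of $\lambda'$, at least half of the designs $x\in U$ satisfy $\|r_z\|\le\tau$ at all nodes $z\in Z_j(x)$, $J\le j<J'$. For such a design, every $\Phi$ is at most $\|v\|\|r_z\|\le\tau$, so it passes by (5). Thus $U$ at least halves in each round and is empty at the end.

Lemma A.6 gives (2). By the same lemma and (4), the designs removed in one round contribute at most $3\tau^2$ to the sum in (3). The total is $O(L\tau^2)\le\theta^2/2$. ∎

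**Proof of Theorem 4.1, part 1.** Algorithm 2 makes $O(L_\delta)$ calls to Bounds, which gives the stated cost. All calls satisfy (2) and (3) with probability at least $1-\delta/2$. On this event, in each iteration and for each nonempty $M_\ell$,
$$e(\tilde x_\ell)\le\frac{\ell\theta^2}2,\qquad \frac1{|M_\ell|}\sum_{x\in M_\ell}e(x)\le\frac{\ell\theta^2}2.\tag{7}$$

*The candidate sets become empty.* At the start of an iteration, split $M_\ell$ into $M^+=\{x\in M_\ell:S(x)>(\ell+3)\theta\}$ and its complement $M^-$.

A member of $M^+$ that survives step 3 has
$$e(x)>\big((\ell+3)^2-(\ell+2)^2\big)\theta^2>2\ell\theta^2 .$$
By (7), there are at most $|M_\ell|/4$ such members. So if $|M^+|\ge|M_\ell|/2$, at least a quarter of $M_\ell$ is deleted.

Otherwise, order $M^-$ by $m$. With conditional probability at least $1/4$, the draw $\tilde x_\ell$ lies among its top $\lceil|M^-|/2\rceil$ elements. In that case (2) gives $\hat S(\tilde x_\ell)\le(\ell+4)\theta$. After step 4, at least $|M^-|/2\ge|M_\ell|/4$ elements are gone.

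Call an iteration favourable for $\ell$ if $M_\ell$ is empty or one of these two situations occurs. This is decided before Bounds is called, and has conditional probability at least $1/4$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/2$ every level has at least $C_0L_\delta/8$ favourable iterations. Since $\ln|X|\lesssim L$, all the $M_\ell$ end empty.

*Properties of the final designs.* By step 4 and (7), $S(\hat x_\ell)^2\le(\ell+5)^2\theta^2+\ell\theta^2/2$. Hence
$$S(\hat x_\ell)\le(\ell+6)\theta.\tag{8}$$
By (2), a design with $S(x)\le\ell\theta$ is never deleted from $M_\ell$ in step 3, so it is deleted in step 4. Also, $m(\hat x_\ell)$ increases at every update. Therefore
$$x\in X,\ S(x)\le\ell\theta\quad\Longrightarrow\quad\hat x_\ell\text{ is defined and }m(\hat x_\ell)\ge m(x).\tag{9}$$

*Accuracy.* We check the three conditions of Section 2.2 with accuracy $8\theta=\epsilon/3$.

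1. A record $\ell$ has $S(\hat x_\ell)\ge(\ell-1)\theta$. Otherwise, (9) at level $\ell-1$ would contradict the definition of a record. By (8) and (2), the reported values are within $6\theta$ of the true ones.

2. Let $x\in\mathcal X$ have grid neighbour $x'$, and put $\ell=\max\{1,\lceil S(x')/\theta\rceil\}$. Then $\ell\theta\le S(x)+2\theta$. By (9), some record $\ell'\le\ell$ has $m(\hat x_{\ell'})\ge m(x')$. It satisfies $F_1(\hat x_{\ell'})\ge F_1(x)-3\theta$ and, by (8), $S(\hat x_{\ell'})\le S(x)+8\theta$.

3. Let $\ell$ be a record, and suppose $S(x)<S(\hat x_\ell)-8\theta$. By (8), $S(x')<(\ell-1)\theta$. Then (9) gives $m(x')\le m(\hat x_{\ell-1})<m(\hat x_\ell)$. Hence $F_1(x)\le F_1(\hat x_\ell)+3\theta$. ∎

**Proof of Theorem 4.1, part 2.** Choose $j$ so that $2^{-ja}$ is a sufficiently small constant multiple of $\epsilon$. Sample $x$ uniformly and $w\sim p$ until the points are $j$-dense. By the coupon collector bound, this takes $O(j2^{jd})=\tilde O(\epsilon^{-d/a})$ evaluations in expectation. With a simulator, use a fixed $j$-dense grid instead.

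Take any $\hat f$ in the unit ball that agrees with the data to within $\sigma$. Lemma A.1 gives $\sup_x\|f_x-\hat f_x\|\le\theta$. The Pareto set of $\hat f$ on $X$, reported with the objective values of $\hat f$, is then $3\theta$-accurate surely.

For a fixed budget, stop after four times the expected number of evaluations. The success probability is then at least $3/4$. ∎

### A.2 Proof of Theorem 4.2

By the reduction in Section 2.2, it suffices to treat the multi-task and constrained scenarios. A simulator can draw $w\sim p$ itself, so simulator lower bounds hold in both settings.

We construct families of functions with common numbers $S_0\ge\Delta>0$. Each member *singles out* a cube $Q^*\subset\mathcal X$, in the sense that some $x^\circ\in Q^*$ satisfies
$$S(x^\circ)\le S_0-\Delta,\qquad\text{while}\quad S(x)\ge S_0\ \text{ and }\ F_1(x)\le F_1(x^\circ)\quad\text{for all }x\notin Q^*.$$
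Take $h=\Delta/2-S_0$. If $(1-\alpha)\Delta>2\epsilon$, every $\epsilon$-accurate answer lies in $Q^*$, in both scenarios.

In each family, $\Delta$ is of the order of a power of a small dyadic side length $\eta$. We choose $\eta$ so that $(1-\alpha)\Delta>2\epsilon$ and $\Delta=O(\epsilon)$. The budget is denoted by $T$, and $c$ is a sufficiently small constant.

For a cube $Q$, let $Q/2$ be the concentric cube of half the side. Let $\psi_Q$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, supported inside $Q$ and equal to 1 on $Q/2$. Terms that do not depend on $x$ are cut off smoothly outside $\mathcal X$.

**Lemma A.8.** *Let $0<\eta\le1$. Suppose $u$ is smooth, is supported on a set of volume $V$, and has derivatives of each order $i\le\lceil s\rceil$ bounded by $A\eta^{-i}$. Then $\|u\|_{\mathcal H}\lesssim A\sqrt V\eta^{-s}$.*

*Proof.* We have $\|u\|_{L_2}\le A\sqrt V$ and $\|u\|_{H^{\lceil s\rceil}}\lesssim A\sqrt V\eta^{-\lceil s\rceil}$. Interpolate between these bounds using Hölder's inequality on the Fourier side. ∎

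#### First family: a loss that one design mitigates

Let $W_0\subset\Omega$ be a dyadic cube of side $H$ and probability at most $1/4$. Define
$$f^0(x,w)=-A\psi_{W_0}(w),\qquad A=cH^{s-d_2/2}.$$
Lemma A.8 gives $\|f^0\|_{\mathcal H}\le1/2$. All designs have the same standard deviation $S_0\lesssim AH^{d_2/2}$.

Add $A'\psi_Q(x)\chi(w)$, where $0<A'\le A$, $0\le\chi\le1$, and $\chi$ is supported in $W_0/2$. Designs outside $Q$ are unchanged. At the centre of $Q$, the mean increases.

On $W_0/2$, the centred function $g=f^0_x-\mathbb Ef^0_x$ is at most $-3A/4$. So the variance at the centre of $Q$ is at most
$$\|g+A'\chi\|^2\le S_0^2-\tfrac32AA'\,\mathbb E\chi+A'^2\,\mathbb E\chi\le S_0^2-\tfrac12AA'\,\mathbb E\chi .$$
Since $S_0-S\ge(S_0^2-S^2)/(2S_0)$, the new function singles out $Q$, and we may take
$$\Delta\asymp A'H^{-d_2/2}\,\mathbb E\chi.\tag{10}$$

*Unrestricted algorithms.* Take dyadic lengths $\eta\le\eta'\le H/2$ with
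$$\eta^a(\eta')^{-d_2/2}\le H^{s-d_2/2}.\tag{11}$$
Partition $\mathcal X$ into cubes $Q$ of side $\eta$, and $W_0/2$ into cubes $W$ of side $\eta'$. Choose $(Q,W)$ uniformly at random. Set $\chi=\psi_W$ and $A'=c\eta^a(\eta')^{-d_2/2}$.

Condition (11) ensures $A'\le A$. Lemma A.8 shows that the function has norm at most 1. By (10), $\Delta\asymp\eta^a(\eta'/H)^{d_2/2}$.

The run on this function agrees with the run on $f^0$ until a query lands in $Q\times W$. The run on $f^0$ is independent of $(Q,W)$, so its answer lies in $Q$ with probability $\eta^{d_1}$. Each of its queries lands in $Q\times W$ with probability
$$\lesssim\eta^{d_1}(\eta'/H)^{d_2}\ \ \text{(simulator)},\qquad \lesssim\eta^{d_1}(\eta')^{d_2}\ \ \text{(uncontrollable)}.$$
Success with probability $3/4$ forces $T$ to be at least a constant times the reciprocal.

We make four choices of parameters. In the last two, $H$ is the smallest dyadic length that satisfies (11). All four are admissible for small $\eta$.

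| Setting | Order of $H$ | $\eta'$ | Order of $\Delta$ | Lower bound on $T$ |
|---|---|---|---|---|
| Simulator | $1$ | $H/2$ | $\eta^a$ | $\eta^{-d_1}$ |
| Simulator | $1$ | $\eta$ | $\eta^{\nu+d_2}$ | $\eta^{-d}$ |
| Uncontrollable | $\eta^{a/s}$ | $H/2$ | $\eta^a$ | $\eta^{-d_1-ad_2/s}$ |
| Uncontrollable | $\eta^{2\nu/(2\nu+d_1)}$ | $\eta$ | $\eta^{\nu+d_2(\nu+d_1)/(2\nu+d_1)}$ | $\eta^{-d}$ |

The first two rows give the terms $d_1/a$ and $d/(\nu+d_2)$ of $\kappa_{\rm sim}$. The last two give both terms of $\kappa_{\rm unc}$, which proves part 2.

*Error-free algorithms.* Keep $H$ constant and take $\eta'=\eta$. There are $N\asymp\eta^{-d_2}$ cubes $W$. For each $Q$ and each collection $\mathcal W$ of at least $N/2$ of these cubes, consider
$$f^0+c\eta^a\psi_Q\sum_{W\in\mathcal W}\psi_W .$$
By Lemma A.8 and (10), these functions lie in the unit ball and single out $Q$, with a common $\Delta\asymp\eta^a$.

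Suppose a run on $f^0$ stops within $\eta^{-d_1}N/4$ evaluations. At least half of the cubes $Q$ then received at most $N/2$ queries. Choose one that does not contain the answer, and let $\mathcal W$ consist of the cubes $W$ for which $Q\times W$ was not visited. The same run occurs on the corresponding function, where its answer is wrong.

The family is finite. An error-free algorithm must therefore use more than $\eta^{-d_1}N/4\asymp\Delta^{-d/a}$ evaluations on $f^0$ almost surely. This proves the error-free claim of part 3.

#### Second family: designs that only appear riskless

Fix a smooth, compactly supported $\zeta(w)$ with $\mathbb E\zeta=0$ and $\|\zeta\|=1$. Partition $\mathcal X$ and $\Omega$ into cubes of side $\eta$. Put $\chi_W=C_2\eta^{-d_2/2}\psi_W$. For a suitable constant $C_2$ and small $\eta$, the function $\chi_W$ has variance at least 1, and its covariance with $\zeta$ is $O(\eta^{d_2/2})$.

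Let $\mathcal Q$ be a collection of design cubes. Give each $Q\in\mathcal Q$ an independent uniformly random cube $W_Q$, and independently choose $Q^*$ uniformly from $\mathcal Q$. Define
$$f(x,w)=2\Delta\Big[\zeta(w)\Big(1-\sum_{Q\in\mathcal Q}\psi_{Q/2}(x)\Big)-\sum_{Q\in\mathcal Q\setminus\{Q^*\}}\psi_Q(x)\chi_{W_Q}(w)\Big].$$
Lemma A.8 gives
$$\|f\|_{\mathcal H}\lesssim\Delta\big(1+|\mathcal Q|^{1/2}\eta^{-a}\big).\tag{12}$$

At the centre of $Q^*$, $f_x=0$. Outside $Q^*$, we have $f_x=2\Delta(t\zeta-t'\chi_W)$ for some $W$ and some $t,t'\in[0,1]$ with $\max\{t,t'\}=1$. Such a function has mean at most 0 and variance at least $4\Delta^2(1-O(\eta^{d_2/2}))\ge\Delta^2$. So $f$ singles out $Q^*$ with $S_0=\Delta$.

*The term $d/s$.* Let $\mathcal Q$ contain all design cubes. By (12), we may take $\Delta=c\eta^s$.

Consider the run on the reference function that also has a spike in $Q^*\times W_{Q^*}$. This run is independent of $Q^*$. It agrees with the run on $f$ unless it hits that box.

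Fix $Q$, the algorithm's randomness, and all spike locations except $W_Q$. Until $Q\times W_Q$ is hit, the queries follow a sequence that does not depend on $W_Q$. So the probability of a hit among the first $\eta^{-d_2}/4$ queries with design in $Q$ is at most $1/4$. Moreover, at most $4T\eta^{d_2}$ cubes receive more queries than that.

Averaging over $Q^*$, the success probability is at most
$$\tfrac14+4T\eta^d+\eta^{d_1}.$$
Hence $T\gtrsim\eta^{-d}\asymp\Delta^{-d/s}$. This completes part 1.

*Passive algorithms.* Let $\mathcal Q$ be a uniformly random pair of cubes. By (12), we may take $\Delta=c\eta^a$.

The queries of a passive algorithm are independent of $f$. With probability at least $1-2T\eta^d$, they miss both boxes $Q\times W_Q$, $Q\in\mathcal Q$. In that case the data are the same for both choices of $Q^*$.

The success probability is therefore at most $\frac12+2T\eta^d$. Hence $T\gtrsim\eta^{-d}\asymp\Delta^{-d/a}$, which completes part 3.

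*Uniform estimation of $F_2$.* Compare $f=0$ with $f=\Delta\psi_Q\chi_W$, where $(Q,W)$ is uniformly random and $\Delta=c\eta^a>2\epsilon$. Both functions lie in the unit ball. At the centre of $Q$, their standard deviations differ by at least $\Delta$.

An estimator that succeeds on both with probability $3/4$ must therefore hit $Q\times W$ with probability at least $1/2$. This requires $T\ge\eta^{-d}/2\asymp\epsilon^{-d/a}$. ∎

## B Details of Section 3.3

Let $\mathcal R$ be a risk measure with $|\mathcal R(u)-\mathcal R(u')|\le K\,\mathbb E|u-u'|$. Run Bounds($0$) with $\kappa=\kappa_{\rm sim}$, using only the pair $(1,\infty)$ in Test.

We can then take $\Lambda_Q=b_j/\tau$. This is constant, so every environment is drawn from $p$ and no control is needed. Also $\sum_QN_Q\le c_j(0)\lesssim\tau^{-\kappa_{\rm sim}}$ by (6), so the total cost is $\tilde O(\epsilon^{-\kappa_{\rm sim}})$ for fixed $\delta$.

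Lemmas A.3–A.5 and the halving argument are unchanged. With probability at least $1-\delta$, each $x'\in X$ passes in some round, and the surrogate of that round satisfies $\mathbb E|f_{x'}-\hat f_{x'}|\le\theta/3$. For any $x\in\mathcal X$ with grid neighbour $x'$, we conclude that
$$|\mathcal R(f_x)-\mathcal R(\hat f_{x'})|\le K(\theta+\theta/3)\le K\epsilon .$$
This holds simultaneously for all designs and all such risk measures. ∎
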